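# The Cost of Categorizing Users: A Girth Hierarchy for Multi-User Rate Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station that serves users in pairs can store its capacity regions per pair of user clusters. Once this map has been learned, it remains to categorize the users from ACK/NACK feedback. We ask how much throughput this step costs for a given map. The answer depends on one parameter $g\in\{1,2,\dots,\infty\}$, which we call the depth of the map and which is found by a shortest-path computation. With $n$ users, $T\ge n$ slots and one noiseless feedback bit per slot, we give a scheduler with regret $\tilde O(\min\{n(T/n)^{1/(g+2)},\,n^{1+1/g}\})$. This is optimal up to logarithmic factors for every map of depth $1,2,3,5$ or $\infty$, and for every depth if the Erdős girth conjecture holds. Three clusters already produce the exponent $1/4$, and four produce $1/5$. If the scheduler may also spend a slot to measure a capacity region, then its optimal total regret is, up to constants, the maximum number of edges in an $n$-vertex graph of girth greater than $2g$.**

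***Index Terms*—User clustering, Rate scheduling, Minimax regret, Apple tasting, Girth conjecture**

## I. Introduction

Tariq et al. [1] make multi-user rate learning scalable by grouping $n$ users into $L$ clusters, so that the capacity region of a user-pair depends only on its two clusters and its channel-state. One motivation is reuse: after the cluster-level map has been learned, new users merely have to be placed in clusters. Their algorithm finds the clusters in an initial phase that runs over all user-pairs. Their regret bound, of order $T^{2/3}\log T$, does not display the dependence on $n$.

In this work, we isolate the cost of categorization. *Given the cluster-level map, how much regret is caused by not knowing the cluster of each user, and which property of the map decides this?*

The difficulty is that feedback is one-sided. A rate that is too high produces a NACK, whereas a rate that is too low goes unnoticed. The scheduler must therefore spend slots checking whether a pair can do better. Some checks can be skipped, because a short chain of pairs with a common capacity region may rule out an improvement between its two ends. The length up to which this inference is valid defines the *depth* $g$ of the map.

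Our contributions are as follows.

**A scheduler for every depth:** We prove the regret bound $\tilde O(\min\{n(T/n)^{1/(g+2)},n^{1+1/g}\})$ against adaptively chosen pairs, channel-states and directions (Theorem 1).

**A lower bound for every map:** We turn graphs of girth greater than $2g$ into hard instances for any map of depth $g$ (Theorem 2). This determines the minimax regret, up to logarithmic factors and for all $T\ge n$, when $g\in\{1,2,3,5,\infty\}$. For the other depths, the bounds match under the girth conjecture (Corollary 1).

**The role of the conjecture:** When capacity regions can also be measured directly, tightness at long horizons is equivalent to the girth conjecture (Theorem 3).

These results concern regret only. Our scheduler takes exponential time.

### A. Related Work

Our model is that of [1], which builds on [2]. With only two rates, it is an instance of apple tasting [3]. Raman et al. [4] bound the apple-tasting loss of a general class through combinatorial dimensions, and their Littlestone-dimension bound gives $O(\sqrt{nT})$ here. Their trichotomy of rates fixes the class and lets $T$ grow, so it places all finite classes in one case. The hierarchy below appears when $n$ and $T$ grow together. Block-structured matrices have also been studied under full feedback [5], where the Halving algorithm [6] makes $O(n)$ mistakes for every fixed map.

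The closest combinatorial result is due to Brakensiek et al. [7, Theorem 4.7]. They show that the conditional non-redundancy of a binary relation is either linear or has the order of an extremal number for high-girth graphs. The link to girth is theirs: the labeling in Theorem 2 and the counting in Theorem 3 are scheduling versions of it. Their quantity involves neither a horizon nor partial feedback. Our main addition is Theorem 1, which gives the regret at every horizon even though one bit cannot verify a capacity region.

The proof borrows several tools. The rule for adding edges is the greedy rule of Bodwin, Haeupler and Parter [8] for spanners under bounded-degree faults. Lemma 3 adapts Janzer's cycle-counting argument [9, Lemma 2.5]. Guessing a few informative exceptions is the fingerprint idea of the container method [10]. Experts indexed by the times of their errors appear in [11], and random auditing appears in [3].

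**Notation:** We write $[n]=\{1,\dots,n\}$ and assume $2\le n\le T$. The map is fixed, and implied constants may depend on it. The symbols $\tilde O$ and $\tilde\Theta$ also hide a power of $\log T$ that depends only on $g$. We denote by $\mathrm{ex}_g(s)$ the maximum number of edges in a simple bipartite graph with $s$ vertices and no cycle of length at most $2g$.

## II. System Model and Definitions

### A. User clusters and capacity regions

An unknown assignment $z:[n]\to[L]$ places the users in clusters. A known *map* gives a capacity region $\mathcal C_{ab}(\mathbf q)$ for each ordered cluster-pair $(a,b)$ and channel-state $\mathbf q$. Each region is a closed, convex, downward-closed subset of $\{\mathbf r\in\mathbb R_+^2:\|\mathbf r\|_1\le1\}$ with non-empty interior.

Direction vectors come from a fixed set $\mathcal D\subset\mathbb R_+^2$ and satisfy $\|\mathbf d\|_1=1$. The best rate of a region $C$ along $\mathbf d$ is
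$$h(C,\mathbf d)=\max\{x:x\mathbf d\in C\}\in(0,1].$$

### B. System evolution and regret

Slot $t$ consists of three steps.

1. A *selector*, who knows $z$ and the past, chooses distinct users $(i_t,j_t)$, a channel-state $\mathbf q_t$ and a direction $\mathbf d_t$. The true region is $C_t=\mathcal C_{z(i_t)z(j_t)}(\mathbf q_t)$.
2. The scheduler sees these choices and transmits at a rate vector $\mathbf r_t\in\mathbb R_+^2$, possibly chosen at random.
3. The scheduler observes $Y_t=\mathbb 1\{\mathbf r_t\in C_t\}$. Its reward is $\mu_t=xY_t$ if $\mathbf r_t=x\mathbf d_t$, and zero if $\mathbf r_t$ is not along $\mathbf d_t$.

This is the feedback of [1] with the noise parameter set to zero. The minimax regret of the map is
$$R^*(n,T)=\inf_{\text{scheduler}}\ \sup_{z,\ \text{selector}}\ \mathbb E\sum_{t=1}^T\big(h(C_t,\mathbf d_t)-\mu_t\big).$$

### C. Depth of a map

Let $C$ be a region that occurs at channel-state $\mathbf q$. Its *level graph* $\Gamma(\mathbf q,C)$ is the bipartite graph on $L$ rows and $L$ columns in which row $a$ is adjacent to column $b$ when $\mathcal C_{ab}(\mathbf q)=C$.

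**Definition 1** (Depth)**.** *A triple $(\Gamma,a,b)$ is an upgrade if there are $\mathbf q,C,\mathbf d$ with*
$$\Gamma=\Gamma(\mathbf q,C)\quad\text{and}\quad h(\mathcal C_{ab}(\mathbf q),\mathbf d)>h(C,\mathbf d).$$
*Its length is the distance in $\Gamma$ from row $a$ to column $b$. The map has depth $g$ if its shortest upgrade has length $2g+1$.*

A length is either infinite or an odd number between $3$ and $2L-1$, so $g\in\{1,\dots,L-1,\infty\}$. We denote the number of upgrades by $U\le L^22^{L^2}$. If $U=0$, the best rate does not depend on the clusters and the regret is zero. We assume $U\ge1$ from now on.

## III. Rate Scheduling Algorithm

### A. Algorithm overview

The scheduler keeps the set of assignments that are consistent with all feedback so far. In slot $t$, it predicts the region $\hat C_t$ given by the largest number of these assignments, and sets $\hat h_t=h(\hat C_t,\mathbf d_t)$. It then takes one of three actions.

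- *Exploit:* transmit at $\hat h_t\mathbf d_t$.
- *Probe:* draw $(a,b)$ uniformly from $[L]^2$ and transmit at a point of the symmetric difference of $\mathcal C_{ab}(\mathbf q_t)$ and $\hat C_t$, or at $\mathbf 0$ if they are equal.
- *Audit:* transmit at $x\mathbf d_t$, where $x>\hat h_t$ lies below every value $h(\mathcal C_{ab}(\mathbf q_t),\mathbf d_t)$ that exceeds $\hat h_t$.

We call slot $t$ *faulty* if $\hat C_t\ne C_t$, *underrated* if $\hat h_t<h(C_t,\mathbf d_t)$, and a *surprise* if $Y_t\ne\mathbb 1\{\mathbf r_t\in\hat C_t\}$. Surprises are visible to the scheduler. An audit returns an ACK exactly when the slot is underrated.

The decision to probe is made by a weighted vote among *monitors*, which try to raise an alarm in every underrated slot. Let
$$B=\lceil L^2n\ln L\rceil,\qquad n_0=2n+4B,\qquad f=\lceil L^2\ln(nT^2)\rceil.$$
For finite $g$, let
$$\lambda=144(1+\lfloor\log_2T\rfloor),\qquad \kappa=2\lambda(256g^4f\lambda)^g.$$
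Given an integer $m\ge4gf\kappa^2$, to be chosen later, set
$$\Delta=2g\lambda m,\qquad k=\lfloor 18gf\kappa^2n_0/m^g\rfloor.$$
For $g=\infty$, set $\Delta=600f\lceil\log_2(3n_0)\rceil^3$ and $k=0$.

### B. Monitors

A monitor is specified by an upgrade $(\Gamma,a,b)$ and an *advice set* $S\subseteq[T]$.

*1) The graph:* The monitor keeps a bipartite multigraph $H$, initially without edges, whose vertices are *copies* of users. Each user has one current left copy and one current right copy. To *renew* a copy is to make a new isolated copy current in its place. The old copy stays in $H$ with its edges. Every copy is either marked or unmarked, and is unmarked when created.

Two copies are *linked* if, for every edge set $\Phi$ of maximum degree at most $f$, the graph $H-\Phi$ contains a path of length at most $2g-1$ between them. For $g=\infty$, any path is allowed.

*2) Fans and excuses:* Starting at a copy $u$, form $m^\ell$ walks of length $\ell$ by continuing each shorter prefix along $m$ distinct edges. These walks are an *$\ell$-fan at $u$* if they have at least $m^\ell/\kappa$ distinct last vertices, called its *ends*. The $0$-fan has the single end $u$.

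An *excuse* at $u$ is a $g$-fan with all ends unmarked, or a $(g-1)$-fan with all ends marked. For $g=\infty$ there are no excuses. An excuse lets the monitor bet that the current pair is not of type $(a,b)$, since losing the bet would reveal information about all the ends at once. The advice lists the lost bets.

*3) Operation:* In slot $t$, let $u$ be the current left copy of $i_t$ and $w$ the current right copy of $j_t$. The monitor applies the first rule that fits.

- **(M1)** If $\Gamma(\mathbf q_t,\hat C_t)\ne\Gamma$, or if $u$ and $w$ are linked, stay silent.
- **(M2)** If neither $u$ nor $w$ has an excuse, raise an alarm. If the scheduler then probes, insert an edge $uw$.
- **(M3)** If $t\notin S$, stay silent. If $t\in S$, raise an alarm, select an excuse at $u$ or $w$ by a fixed rule, and flip the marks of all its ends.

After the slot, the monitor renews every current copy whose degree has reached $\Delta$. If the slot was a surprise, it also renews the four current copies of $i_t$ and $j_t$.

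### C. Combining the monitors

An *expert* consists of one monitor for each upgrade, each with an advice set of size at most $k$. It raises an alarm when any of its monitors does. There are at most $e^\Lambda$ experts, where $\Lambda=Uk\ln(T+1)$. Set
$$P=U(n_0\Delta+k),\qquad \eta=\frac{\Lambda}{P+\Lambda},\qquad p=\min\{1,\sqrt{\Lambda/T}\}.$$

**Algorithm 1.** Give every expert weight $1$. In each slot:

1. Compute $\hat C_t$ and run all experts.
2. If the experts raising an alarm hold at least half of the weight, probe and multiply their weights by $e^{-\eta}$.
3. Otherwise, audit with probability $p$ and exploit with probability $1-p$. If an audit returns an ACK, set the weights of all silent experts to zero.

### D. Theoretical Result

**Theorem 1.** *Let the map have finite depth $g$. For a suitable $m$, the expected number of slots in which Algorithm 1 does not transmit exactly at $h(C_t,\mathbf d_t)\mathbf d_t$ is*
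$$\tilde O\Big(\min\Big\{n\,(T/n)^{1/(g+2)},\ n^{1+1/g}\Big\}\Big).$$
*For $g=\infty$ it is $\tilde O(n)$. The same bounds therefore hold for $R^*(n,T)$.*

## IV. Proof of the Regret Bound

We show that, with high probability, some expert raises an alarm in every underrated slot while raising alarms in at most $P$ probed slots.

### A. Surprises and faulty edges

Call an edge of a monitor *faulty* if it was inserted in a faulty slot.

**Lemma 1.** *There are at most $B$ surprises. Moreover, on an event $\mathcal G$ of probability at least $1-1/T$, the faulty edges of every monitor have maximum degree at most $f$, whatever its advice.*

*Proof.* A surprise eliminates all assignments that gave $\hat C_t$. These form at least an $L^{-2}$ fraction of the consistent assignments. There are $L^n$ assignments initially and $z$ always survives, which proves the first claim.

Given the past, a probe in a faulty slot is a surprise with probability at least $L^{-2}$, since it suffices to draw the true cluster-pair. For each user, list the faulty probed slots that involve this user. Let $\mathcal G$ be the event that any $f$ consecutive entries of any list include a surprise. A union bound over users and starting positions gives
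$$\mathbb P(\mathcal G^c)\le nT(1-L^{-2})^f\le1/T.$$
A surprise renews the copies of both users. Hence, on $\mathcal G$, no copy receives more than $f$ faulty edges. ∎

By the renewal rules, $H$ has maximum degree at most $\Delta$, and its number $N$ of copies satisfies
$$N\le n_0+2|E(H)|/\Delta.\tag{1}$$

Fix a run of the algorithm in $\mathcal G$. For an upgrade $(\Gamma,a,b)$, define its *correct monitor* slot by slot along this run: put $t$ in $S$ exactly when rule (M3) is reached and $(z(i_t),z(j_t))=(a,b)$. We do not yet restrict the size of $S$.

The *image* of a left copy of user $i$ is row $z(i)$, and the image of a right copy is column $z(i)$. Every non-faulty edge of $H$ maps to an edge of $\Gamma$.

Suppose slot $t$ is underrated. Then $(\Gamma(\mathbf q_t,\hat C_t),z(i_t),z(j_t))$ is an upgrade, so its length is at least $2g+1$. In its correct monitor, deleting the faulty edges leaves no path of length at most $2g-1$ from $u$ to $w$. Thus (M1) does not apply, and
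$$\text{some correct monitor raises an alarm in every underrated slot.}\tag{2}$$

### B. The advice is short

**Lemma 2.** *Let $g$ be finite. On $\mathcal G$, at any time when a correct monitor has $N$ copies, it has flipped at most $3N$ marks and used at most $6gf\kappa^2N/m^g$ slots of advice.*

*Proof.* Call a copy *near* if $\Gamma$ has a walk of length exactly $g$ to its image from row $a$ or from column $b$.

Every excuse whose ends are flipped starts at a copy with image row $a$ or column $b$. A walk of length $g$ from that copy with no faulty edge ends at a near copy.

A walk of length $g-1$ with no faulty edge ends at a copy that is not near. Indeed, suppose its image starts at row $a$; the other case is symmetric. Parity excludes a walk of length $g$ from row $a$ to the same vertex. A walk of length $g$ from column $b$ would give the upgrade length at most $2g-1$.

In an $\ell$-fan, at most $\ell fm^{\ell-1}$ walks contain a faulty edge, because each prefix has at most $f$ faulty continuations.

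Suppose the monitor has marked the ends of $k_+$ fans and unmarked the ends of $k_-$ fans. Consider the number of marked copies that are not near. Each marking increases it by at most $gfm^{g-1}$. Each unmarking decreases it by at least
$$m^{g-1}/\kappa-gfm^{g-2}\ge m^{g-1}/(2\kappa).$$
This number starts at zero and is never negative, so $k_-\le2gf\kappa k_+$.

Let $F_+$ and $F_-$ count the individual flips in the two directions. Then $F_+\ge k_+m^g/\kappa$. Since $m\ge4gf\kappa^2$,
$$F_-\le k_-m^{g-1}\le k_+m^g/(2\kappa)\le F_+/2.$$
Also $F_+-F_-\le N$. Hence $F_+\le2N$ and $F_-\le N$. Finally,
$$k_++k_-\le3gf\kappa k_+\le6gf\kappa^2N/m^g.\qquad∎$$

### C. The graph stays sparse

**Lemma 3.** *Let $A$ be the adjacency matrix, with multiplicities, of any subgraph of $H$, and let $W_\ell=\operatorname{tr}A^{2\ell}$. For every integer $1\le\ell\le g$,*
$$W_\ell\le128\,\ell^3f\Delta\,W_{\ell-1}.$$

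*Proof.* We follow [9]. When an edge $e$ was inserted, its endpoints were not linked. So some set $\Phi_e$ of maximum degree at most $f$ meets every walk of length at most $2g-1$ between them that uses only earlier edges.

The quantity $W_\ell=\sum_{x,y}A^\ell(x,y)^2$ counts closed walks $x_0e_1x_1\cdots e_{2\ell}x_{2\ell}$ with $x_{2\ell}=x_0$. If $e$ is the most recently inserted edge of such a walk, then another position of the walk holds an edge of $\Phi_e\cup\{e\}$. After one of the $4\ell$ rotations and reflections, the walk therefore satisfies
$$e_{\ell+1}\in\Phi_{e_r}\cup\{e_r\}\quad\text{for some }r\le\ell.$$
Put $\theta=1/(16\ell^2f)$ and split the walks with this property into two groups.

First suppose $A^{\ell-1}(x_{\ell+1},x_0)\le\theta A^\ell(x_0,x_\ell)$. Given the first $\ell$ steps, there are at most $\ell(f+1)\le2\ell f$ choices for $e_{\ell+1}$, and then at most $\theta A^\ell(x_0,x_\ell)$ completions. This group has size at most $2\ell f\theta W_\ell$.

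For the other walks, choose the last $\ell-1$ steps first. There are at most $\Delta$ choices for $e_{\ell+1}$, and then at most $A^{\ell-1}(x_{\ell+1},x_0)/\theta$ completions. This group has size at most $\Delta W_{\ell-1}/\theta$.

Thus
$$W_\ell\le4\ell\big(2\ell f\theta W_\ell+\Delta W_{\ell-1}/\theta\big)=\tfrac12W_\ell+64\ell^3f\Delta W_{\ell-1}.\qquad∎$$

The next lemma is the main step. A dense graph contains many fans, but an excuse also requires the ends of a fan to carry the right mark at the right time.

**Lemma 4.** *On $\mathcal G$, a correct monitor inserts fewer than $n_0\Delta$ edges.*

*Proof.* Suppose not, and stop just after edge number $n_0\Delta$ is inserted. By (1), $N\le3n_0$.

If $g=\infty$, take $\ell=\lceil\log_2(3n_0)\rceil$. The largest adjacency eigenvalue of $H$ is at least its average degree, which is at least $2\Delta/3$. Lemma 3 gives
$$(2\Delta/3)^{2\ell}\le W_\ell\le N(128\ell^3f\Delta)^\ell\le(256\ell^3f\Delta)^\ell.$$
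So $\Delta\le576\ell^3f$, a contradiction. Now let $g$ be finite.

*1) A dense subgraph with stable marks on one side:* Identify each edge with its number in the order of insertion, which is at most $T$. A *period* of a copy is a maximal time interval, up to the stopping time, during which the copy exists and its mark is constant. By Lemma 2, there are at most $4N\le12n_0$ periods in total.

For an edge $e$ with endpoint $x$, take the period of $x$ in which $e$ is inserted. Let $\tau(e,x)\ge1$ count the edges $e'\ge e$ inserted anywhere in $H$ during this period. The *anchor* of $e$ is the endpoint with the larger $\tau$, with ties broken arbitrarily. Let $\sigma$ be the integer for which this larger value lies in $[2^\sigma,2^{\sigma+1})$. The *class* of $e$ is
$$\big(\sigma,\ \lfloor e/2^\sigma\rfloor,\ \text{side of the anchor},\ \text{mark of the anchor when }e\text{ is inserted}\big).$$
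Two edges in one class differ by less than $2^\sigma$. Consequently:

(∗) If $e\le e'$ are in the same class, the anchor of $e$ still has the mark of that class when $e'$ is inserted.

Fix a period of a copy $x$ and a value of $\sigma$. The edges at $x$ that are inserted in this period and have this $\sigma$ are among the last $2^{\sigma+1}-1$ edges inserted during the period. They give at most three values of $\lfloor e/2^\sigma\rfloor$. So the edges at $x$ from one period lie in at most $12(1+\lfloor\log_2T\rfloor)$ classes.

Summing over periods, the numbers of vertices of the class subgraphs add up to at most $\lambda n_0$. Their numbers of edges add up to $n_0\Delta$. Hence some non-empty class $(V',E_0)$ has
$$|E_0|\ge(\Delta/\lambda)|V'|=2gm|V'|.$$

*2) Walks that go back in time:* Let $E_{r+1}$ consist of the edges of $E_r$ that have at least $m$ earlier edges of $E_r$ at each endpoint. Then $|E_r\setminus E_{r+1}|\le m|V'|$, so $|E_g|\ge gm|V'|$. Each side therefore contains at least $|E_g|/\Delta\ge|V'|/(2\lambda)$ endpoints of edges of $E_g$.

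From either endpoint of an edge $e\in E_g$, we can follow $m$ earlier edges of $E_{g-1}$. Each of these can be continued along $m$ still earlier edges of $E_{g-2}$, and so on. For any $\ell\le g$, this produces $m^\ell$ walks of length $\ell$ in $E_0$, all present before $e$ was inserted.

*3) An excuse:* Take $\ell=g$ if the anchors of the class are unmarked, and $\ell=g-1$ if they are marked. Consider the side from which walks of length $\ell$ end on the anchor side.

Apply Lemma 3 to $(V',E_0)$, for which $W_0=|V'|$, and average over the endpoints of $E_g$ on this side. Some edge $e\in E_g$ has an endpoint $u$ there with
$$A^{2\ell}(u,u)\le2\lambda(128g^3f\Delta)^\ell\le\kappa m^\ell.$$
Take the $m^\ell$ walks from $u$ built in step 2, and let $c_x$ of them end at $x$. Then
$$\sum_xc_x^2\le\sum_xA^\ell(u,x)^2=A^{2\ell}(u,u)\le\kappa m^\ell.$$
By the Cauchy–Schwarz inequality, the walks have at least $m^\ell/\kappa$ distinct ends, so they form an $\ell$-fan.

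Each end is the anchor of an edge of the class that is no later than $e$. (For $\ell=0$, that edge is $e$ itself.) By (∗), all ends carry the mark of the class in the slot in which $e$ is inserted. Thus $u$ had an excuse in that slot, contradicting (M2). ∎

### D. Proof of Theorem 1

On $\mathcal G$, Lemma 4 and (1) give $N\le3n_0$ throughout. Each correct monitor then has at most $k$ slots of advice, by Lemma 2 for finite $g$ and trivially for $g=\infty$. The correct monitors therefore form one of the experts. By (2), this expert raises an alarm in every underrated slot. It raises alarms in at most $P$ probed slots, since each such slot inserts an edge or uses advice.

A slot is served at exactly the optimal rate vector unless it is probed, audited, underrated or a surprise. Indeed, exploiting with $\hat h_t>h(C_t,\mathbf d_t)$ causes a surprise.

*Case $k=0$.* There is one expert and there are no audits. On $\mathcal G$, every underrated slot is probed. The expected number of non-optimal slots is at most
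$$B+P+1=O(n\Delta).\tag{3}$$
This settles $g=\infty$.

*Case $k\ge1$.* On $\mathcal G$, the correct expert keeps weight at least $e^{-\eta P}\ge e^{-\Lambda}$. The total weight starts at no more than $e^\Lambda$. A probe multiplies it by at most $1-(1-e^{-\eta})/2\le e^{-\eta/4}$, and an acknowledged audit at least halves it. So on $\mathcal G$ there are at most $8\Lambda/\eta=8(P+\Lambda)$ probes and at most $3\Lambda$ acknowledged audits. The event $\mathcal G^c$ adds at most $1$ to each expectation.

Each unprobed underrated slot becomes an acknowledged audit with conditional probability $p$. Since $\Lambda\ge1$, the expected number of such slots is at most
$$(3\Lambda+1)/p\le4\Lambda+4\sqrt{\Lambda T}.$$
The expected number of audits is at most $pT\le\sqrt{\Lambda T}$. In total, the expected number of non-optimal slots is at most
$$B+8P+12\Lambda+5\sqrt{\Lambda T}+1=\tilde O\Big(nm+\sqrt{nT/m^g}\Big).\tag{4}$$

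Taking $m=\max\{4gf\kappa^2,\lceil(T/n)^{1/(g+2)}\rceil\}$ makes (3) and (4) both $\tilde O(n(T/n)^{1/(g+2)})$. Alternatively, the least admissible $m$ with $k=0$ is $\tilde O(n^{1/g})$, and then (3) is $\tilde O(n^{1+1/g})$. We use the better of the two choices. ∎

## V. Lower Bounds and Examples

### A. Hard instances

**Theorem 2.** *Every map with an upgrade has $R^*(n,T)=\Omega(n)$. If its depth $g$ is finite, there is $\gamma>0$ such that*
$$R^*(n,T)\ge\frac{\gamma\,nM}{24s}$$
*for all integers $s\le n$ and $24\le M\le\mathrm{ex}_g(s)$ with $nM^2/s\le T$. Both bounds hold with a fixed channel-state, a fixed direction, and i.i.d. pairs from a known distribution.*

*Proof.* Take a shortest upgrade $(\Gamma,a,b)$ with witnesses $\mathbf q,C,\mathbf d$. The selector always uses $\mathbf q$ and $\mathbf d$. Put
$$h=h(C,\mathbf d),\qquad h'=h(\mathcal C_{ab}(\mathbf q),\mathbf d),\qquad\gamma=\min\{h,h'-h\}>0.$$

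For the first claim, form $\lfloor n/2\rfloor$ disjoint user-pairs. Independently give each a cluster-pair of best rate $h$ or $h'$, with equal probabilities. Draw a uniform user-pair in each slot. Each appears with probability at least $1/2$, and its first appearance has expected regret at least $(h+h')/2-\max\{h,h'/2\}=\gamma/2$.

For the second claim, let $G$ be a bipartite graph with $s$ vertices, $M$ edges and no cycle of length at most $2g$. Let $c_0,\dots,c_{2g+1}$ be a path in $\Gamma$ from row $a$ to column $b$. Given an edge $e=ij$ of $G$ with $i$ on the left, define
$$\phi(x)=\begin{cases}\min\{\mathrm{dist}_{G-e}(i,x),\,2g\},&x\text{ on the left},\\ \min\{\mathrm{dist}_{G-e}(i,x),\,2g+1\},&x\text{ on the right}.\end{cases}$$
Place $x$ in cluster $c_{\phi(x)}$. The values of $\phi$ differ by exactly one along every edge of $G-e$, so all these edges have region $C$. The girth condition gives $\phi(j)=2g+1$, so $e$ has type $(a,b)$. We say that $e$ is *hidden*.

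Lay out $J=\lfloor n/s\rfloor$ disjoint blocks of users, each carrying the graph $G$. Hide an independent uniform edge in each block. In each slot, draw one of the $JM$ edges uniformly.

Call any action other than transmitting at $x\mathbf d$ with $x\le h$ a *trial*. A trial on a non-hidden edge costs $h$. A non-trial always returns an ACK, and it costs at least $h'-h$ on a hidden edge.

Fix a block. Condition on the sequence of pairs, the scheduler's randomness, and the hidden edges of the other blocks. Consider the *null run*, in which all edges of this block have region $C$. Let $F$ contain the first $\lceil M/2\rceil$ distinct edges of the block that are tried in the null run, or all tried edges if there are fewer. The set $F$ does not depend on the hidden edge $e$, and the real run agrees with the null run until $e$ is first tried.

Let $N_e$ count the appearances of $e$, and suppose that $e\notin F$ and $N_e\ge M/2$. If $e$ is ever tried, at least $M/2$ trials on non-hidden edges of the block come first. If it is never tried, each of its appearances costs at least $h'-h$. In both cases the block costs at least $\gamma M/2$.

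We have $\mathbb P(e\in F)\le2/3$. The variable $N_e$ is binomial with mean $T/(JM)\ge M$, so Chebyshev's inequality gives $\mathbb P(N_e<M/2)\le4/M\le1/6$. Each block therefore has expected regret at least $\gamma M/12$. Summing over the $J\ge n/(2s)$ blocks completes the proof. ∎

### B. Summary of results

The Erdős girth conjecture [12] asserts that $\mathrm{ex}_g(s)=\Omega(s^{1+1/g})$ for every $g$. It holds for $g=1$ by complete bipartite graphs, for $g=2$ by projective planes, and for $g=3,5$ by Benson's graphs [13]. For every $g\ge2$, the construction in [14] gives $\mathrm{ex}_g(s)=\Omega(s^{1+2/(3g-2)})$.

**Corollary 1.** *Consider any map of depth $g$.*

1. *If $g=\infty$, then $R^*(n,T)=\tilde\Theta(n)$.*
2. *If $g\in\{1,2,3,5\}$, or if the girth conjecture holds for $g$, then*
$$R^*(n,T)=\tilde\Theta\Big(\min\Big\{n\,(T/n)^{1/(g+2)},\ n^{1+1/g}\Big\}\Big).$$
3. *For every finite $g\ge2$, unconditionally,*
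$$R^*(n,T)=\Omega\Big(\min\Big\{n\,(T/n)^{2/(3g+2)},\ n^{1+2/(3g-2)}\Big\}\Big).$$

*Proof.* The upper bounds are Theorem 1, and the lower bound in item 1 is the first claim of Theorem 2. Suppose $\mathrm{ex}_g(s)\ge cs^{1+\alpha}$ for all large $s$, where $0<c\le1$. Take
$$s=\min\{n,\lfloor(T/n)^{1/(1+2\alpha)}\rfloor\},\qquad M=\lfloor cs^{1+\alpha}\rfloor.$$
Then $nM^2/s\le T$. Theorem 2 gives $R^*=\Omega(ns^\alpha)$, by its second claim for large $s$ and by its first claim for bounded $s$. Substitute $\alpha=1/g$ or $\alpha=2/(3g-2)$. ∎

### C. Sounding and the girth conjecture

Suppose the scheduler may also *sound* the scheduled pair, earning nothing in that slot and learning $C_t$ exactly. Write $R^*_{\rm snd}$ for the resulting minimax regret. Theorem 1 still applies. So does Theorem 2, with soundings counted as trials.

**Theorem 3.** *For every map of finite depth $g$, as $n\to\infty$,*
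$$\sup_TR^*_{\rm snd}(n,T)=\Theta(\mathrm{ex}_g(n)).$$
*In particular, this quantity is $\Omega(n^{1+1/g})$ if and only if the girth conjecture holds for $g$.*

*Proof.* The lower bound is Theorem 2 with $s=n$ and $M=\mathrm{ex}_g(n)$.

For the upper bound, keep one bipartite graph for each level graph that occurs in an upgrade, with one left and one right vertex per user. Sound if a graph is kept for $\Gamma(\mathbf q_t,\hat C_t)$ and the current pair is at distance greater than $2g-1$ in it. Otherwise, exploit. If a sounding confirms $\hat C_t$, insert the pair as an edge of that graph. If it does not, count the slot as a surprise. There are still at most $B$ surprises.

No edge is faulty, so every underrated slot is sounded. No graph acquires a cycle of length at most $2g$. The regret is thus at most $B+U\,\mathrm{ex}_g(2n)$ for every $T$. Keeping a random half of the vertices shows that $\mathrm{ex}_g(2n)\le6\,\mathrm{ex}_g(n)$. Finally, $B=O(n)$ and $\mathrm{ex}_g(n)\ge n-1$. ∎

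### D. Examples and extensions

*1) Every depth occurs:* Take one channel-state, clusters $0,\dots,g$, and regions $\mathcal C_{ab}=\{\mathbf r\ge\mathbf 0:r_1+r_2\le X_{ab}\}$ for a symmetric matrix $X$. Set $X_{00}=1/2$, $X_{a,a+1}=1/2$ for $0\le a<g$, and $X_{gg}=1$. Give the remaining unordered pairs distinct values in $(0,1/2)$.

The level graph of $1/2$ is a path of length $2g+1$ from row $g$ to column $g$, and all other level graphs are matchings. So the depth is $g$, and it is attained with the fewest clusters possible.

*2) One entry can change the exponent:* The following three maps, with regions defined as above, have depths $1$, $2$ and $\infty$:
$$X=\frac16\begin{pmatrix}3&3&1\\3&3&3\\1&3&6\end{pmatrix},\qquad \frac16\begin{pmatrix}3&3&1\\3&2&3\\1&3&6\end{pmatrix},\qquad \frac16\begin{pmatrix}4&3&1\\3&2&3\\1&3&6\end{pmatrix}.$$
For $n\le T\le n^3$, their minimax regrets are $\tilde\Theta(n^{2/3}T^{1/3})$, $\tilde\Theta(n^{3/4}T^{1/4})$ and $\tilde\Theta(n)$, respectively.

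*3) Unknown maps:* Suppose the map is only known to lie in a fixed finite family. Take the disjoint union of the cluster sets, and give all pairs across different maps new, mutually distinct regions. The combined map has the smallest depth in the family. Corollary 1 therefore holds for the family with that depth.

*4) Noisy acknowledgments:* Suppose each slot contains a sufficiently large multiple of $\log T$ transmissions at the chosen rate, with acknowledgments flipped independently with probability at most $1/8$. Majority voting recovers all $Y_t$ with probability at least $1-1/T$. The bound of Theorem 1 on the number of non-optimal slots then carries over.

## VI. Conclusion

We classified the cost of categorizing users when the cluster-level map is known. The cost per user is polylogarithmic when the map has infinite depth. At every finite depth, it grows polynomially in the number $T/n$ of slots per user until it saturates. The exponent is at most $1/(g+2)$, and it equals $1/(g+2)$ whenever the girth conjecture holds for $g$. It remains open whether these rates can be attained in polynomial time, and whether they persist when each slot provides only a single noisy bit.
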